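\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\N}{\mathcal N}
\newcommand{\W}{\mathcal W}
\newcommand{\Lr}{\mathcal L}
\newcommand{\one}{\mathbf 1}
\newcommand{\op}{o_P(1)}
\newcommand{\top@}{}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\pto}{\xrightarrow{p}}

\title{Whitening Is a Minimax Optimal Geometry for Robustness\\ to Spurious Correlations in Linear Probes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
How much a linear probe relies on a spurious feature depends on the geometry of the representation. Whitening has been proposed as a remedy, but it discards the covariance matrix, and it has been an open question whether another geometry does better. We show that in the worst case none does. We consider representations that are an unknown linear mixture of finitely many arbitrarily distributed features and Gaussian noise, with dimension a fixed fraction of the sample size. Every algorithm for fitting a linear probe can then be converted, as a black box and in polynomial time, into one that sees only whitened data. Whatever the original guarantees on well-conditioned representations, the converted algorithm guarantees on all representations, with the same samples and annotations and under the same distribution shifts. We use this reduction to determine the exact minimax worst-group error in a standard model of spurious correlations, for any fraction of group labels, including none.
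\end{abstract}

\section{Introduction}

Classifiers built on deep neural networks often use features that predict the label in the training set but fail on minority groups \citep{sagawa}. Much of the damage from such \emph{spurious correlations} can be repaired by fitting a new \emph{linear probe} on the frozen representation \citep{kirichenko}.

\citet{holstege} observe that the usual probes prefer directions of high variance, and propose to whiten the representation first. They find gains on some benchmarks and none on others, and close by asking which geometry is optimal for robustness. There is reason to doubt that the answer is whitening. When the dimension $d$ is comparable to the sample size $n$, the empirical covariance matrix is a poor estimate, and they themselves replace it by a shrinkage estimator. Whitening also erases information that a learner could have used \citep{wadia}.

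We answer their question in the minimax sense. The feature distribution is fixed, and the linear map through which the features enter the representation is unknown. This expresses that we do not know whether the core or the spurious features have the larger variance. It also reflects that learned representations are typically identifiable only up to a linear map \citep{roeder}. Let $d/n\to\psi<1$.

Our main result, Theorem~\ref{thm:main}, is that \emph{whitening costs nothing in the worst case, whatever is done afterwards}. Take any algorithm that outputs a linear probe. Suppose it meets some guarantee whenever the eigenvalues of the population second-moment matrix lie in an interval slightly wider than $[1-\psi,1]$. We construct an algorithm that sees only empirically whitened data and meets the same guarantee on every representation. The construction knows nothing about the features, the groups or the test distribution, and it calls the original algorithm $\lceil\log n\rceil$ times.

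Our second result, Theorem~\ref{thm:exact}, says how much robustness this optimal geometry allows. For the data-generating process (DGP) of \citet{holstege}, it gives the minimax worst-group error over all algorithms when a fraction $\eta\in[0,1]$ of the samples carry a group label. With all group labels, a least-squares probe is optimal, provided the spurious feature is no noisier than the core feature. When the spurious attribute is strongly encoded, the same error is approached with no group labels, even where least squares on the class labels is worse than chance.

Section~\ref{sec:related} reviews earlier work. Section~\ref{sec:main} states the reduction, Section~\ref{sec:dgp} the minimax error, and Section~\ref{sec:labels} its consequences. Section~\ref{sec:conclusion} covers limitations. All proofs are in Appendix~\ref{app:proofs}.

\section{Related work}
\label{sec:related}

\textbf{Whitening and spurious correlations}: The closest work is \citet{holstege}. They compute the limit of the whitened max-margin classifier for one DGP and connect it to uniform margins \citep{puli} and spectral decoupling \citep{pezeshki}. They do not prove a lower bound for other methods. \citet{wadia} show that whitening can harm generalization on a given representation. Theorem~\ref{thm:main} shows that the lost information cannot be exploited uniformly over representations.

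\textbf{Limits of group robustness}: \citet{sagawa}, \citet{kini} and \citet{behnia} analyze the group errors of particular classifiers on Gaussian mixtures. \citet{zhou} give minimax rates for estimating an invariant subspace from several environments, and \citet{aimoldin} find the exact minimax risk of erasing a mean shift under isotropic noise. We obtain the exact worst-group error over all linear probes when the geometry is unknown and the groups may be hidden.

\textbf{Invariance and minimaxity}: To use only whitened data is to be invariant under the general linear group. The Hunt--Stein theorem says that invariance is free for amenable groups, but Stein showed that its conclusion can fail for this group \citep{eaton}. Theorem~\ref{thm:main} is a high-dimensional substitute. The idea of choosing a prior under which only invariant statistics are informative goes back to \citet{kiefer}, who used it to prove admissibility in Gaussian problems. Our prior is different, and it works for arbitrary signal distributions. \citet{davis} show that an invariant clustering rule has the optimal error exponent when $n\gg d\log n$.

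\textbf{Hidden directions}: The proof of Theorem~\ref{thm:exact} passes through the estimation of one non-Gaussian direction, which is closely tied to finding a planted vector in a subspace \citep{mao}. Replica predictions for this problem are due to \citet{reimann}. We derive the case we need from the theorem of \citet{barbier} on generalized linear models. A related link between the two problems is used by \citet{damian}.

\section{Optimality of whitening}
\label{sec:main}

Fix $\psi\in(0,1)$ and an integer $k\ge1$, and let $d=\lfloor\psi n\rfloor$ and $n\to\infty$. Each training point has a \emph{signal} $s_i\in\R^k$, holding its core and spurious features, and an \emph{annotation} $\omega_i$. The annotation is everything the learner is told about the point, such as a class label, a group label, a flag for the validation set, or nothing. The pairs $(s_i,\omega_i)$ are i.i.d.\ from a fixed law $P$ with $\E\|s\|^4<\infty$ and $\E[ss^\top]=I_k$. The learner observes $\omega=(\omega_i)_{i\le n}$ and
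\begin{align}
X=(S\ \ E)\,A\in\R^{n\times d}. \label{eq:model}
\end{align}
Here $S$ has rows $s_i^\top$, the noise block $E\in\R^{n\times(d-k)}$ is standard Gaussian and independent of $(S,\omega)$, and $A$ is an unknown invertible matrix. Since $A$ is arbitrary, the condition $\E[ss^\top]=I_k$ is only a normalization.

A \emph{learner} is any randomized map from $(X,\omega)$ to a nonzero probe $(w,w_0)\in\R^{d\times r}\times\R^r$, with a fixed number $r$ of outputs. This includes any linear preprocessing, loss, penalty, reweighting, group inference and model selection. Write $Aw=\binom be$ with $b\in\R^{k\times r}$. A test point with signal $s$ and fresh noise gets the score $b^\top s+w_0+\N(0,e^\top e)$. We call
\[
\pi:=\bigl(b,\ (e^\top e)^{1/2},\ w_0\bigr),\quad\text{rescaled to unit Euclidean norm,}
\]
the \emph{profile} of the probe. It determines the error under every test distribution of signals and labels, and so on every group.

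\begin{definition}[Whitened learner]
Let $Q=X(X^\top X)^{-1/2}O$ with $O$ a uniformly random orthogonal matrix. A learner is whitened if it computes $(v,w_0)$ from $(Q,\omega)$ alone and returns the probe with $Xw=Qv$.
\end{definition}

Thus $\sqrt n\,Q$ is the data whitened by its empirical second-moment matrix. The rotation has no effect on max-margin, least squares or $\ell_2$-regularized logistic regression. The matrix $Q$ is a uniformly random orthonormal basis of $V:=\operatorname{col}(X)=\operatorname{col}(S\ \ E)$, so the profile of a whitened learner has the same law for every $A$.

For $0<\delta<1-\psi$, define the class of well-conditioned representations
\[
\mathcal A_\delta:=\{A:\ (1-\psi-\delta)I_d\preceq A^\top A\preceq I_d\}.
\]
Note that $A^\top A=\E[xx^\top]$ for a row $x^\top$ of $X$.

\begin{theorem}[Whitening loses nothing]
\label{thm:main}
For every learner $\Lr$ there is a whitened learner $\Lr^\natural$ with the following property. Let $k$, $P$, $\delta$ and a set of profiles $\mathcal G$ be arbitrary. If
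\[
\operatorname{dist}(\pi_{\Lr},\mathcal G)\pto0\quad\text{uniformly over }A\in\mathcal A_\delta,
\]
then
\[
\operatorname{dist}(\pi_{\Lr^\natural},\mathcal G)\pto0\quad\text{uniformly over all invertible }A.
\]
The learner $\Lr^\natural$ consists of $\lceil\log n\rceil$ calls to $\Lr$ and polynomial-time linear algebra.
\end{theorem}

Appendix~\ref{app:main} contains the proof. Suppose that $r=1$ and that $s$ has a density under the test distribution. The score is then almost surely nonzero for every profile, so the test error is continuous on the compact set of profiles. Taking $\mathcal G$ to be a sublevel set of the error gives the following.

\begin{corollary}[Minimax optimality]
\label{cor:minimax}
For every such test distribution, if $\Lr$ has error at most $R+\op$ uniformly over $\mathcal A_\delta$, then $\Lr^\natural$ has error at most $R+\op$ uniformly over all invertible $A$.
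\end{corollary}

The same $\Lr^\natural$ works for all test distributions, so it keeps the guarantees on all groups simultaneously. In particular, no pipeline built on standardization, partial whitening or nonlinear shrinkage \citep{ledoit} has a better worst-case guarantee than the best whitened learner. This remains true when both sides are restricted to polynomial time.

\subsection{The role of the eigenvalue $1-\psi$}

The hardest representation has isotropic noise of variance one and a signal with second moment close to $(1-\psi)I_k$, in a random orientation. At this scale the empirical eigenvalues and eigenvectors are useless to the learner. Indeed, let
\begin{align}
\Gamma=T^{1/2}O,\qquad T\sim\W_d(n),\qquad O\text{ uniformly random orthogonal}, \label{eq:gamma}
\end{align}
with $T$ and $O$ independent, where $\W_d(n)$ is the Wishart law with $n$ degrees of freedom and identity scale. The matrix $Q\Gamma$ is the whitened data recolored with the spectrum of pure noise. The proof shows that any event about $(S,\omega,X)$ whose probability tends to one for the hardest representation also has probability tending to one for $(S,\omega,Q\Gamma)$.

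\subsection{Constructing the whitened learner}
\label{sec:construction}

It is not enough to run $\Lr$ on $Q\Gamma$ and return the resulting probe. Recoloring imitates the training matrix, but not its joint law with a test point. We therefore rebuild the signal part and the noise part of the probe separately. Let $J_n=\lceil\log n\rceil$.
\begin{enumerate}
\item For $j=1,\dots,J_n$, draw an independent copy $\Gamma_j$ of \eqref{eq:gamma} and run $\Lr$ on $(Q\Gamma_j,\omega)$. Rescale its output $(w_j,w_{0j})$ to unit norm and set $g_j=\sqrt{n-d}\,\Gamma_j^{-\top}w_j$.
\item Let $\Pi_j$ be the projector onto the span of the columns of $g_1,\dots,g_{j-1}$. Draw $J$ uniformly from $\{1,\dots,J_n\}$, and draw a uniformly random orthonormal frame $\Xi\in\R^{d\times r}$.
\item With $(\cdot)_+$ the positive part of a symmetric matrix, set
\begin{align}
v=\Pi_Jg_J+\Xi\,\bigl(w_J^\top w_J-g_J^\top\Pi_Jg_J\bigr)_+^{1/2}. \label{eq:v}
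\end{align}
Return the probe with $Xw=\sqrt{n-d}\,Qv$ and intercept $w_{0J}$.
\end{enumerate}
The vector $g_J$ carries the correct signal but can be too long. Projecting it onto the earlier runs removes the excess and keeps the signal. The last term restores the noise level of $\Lr$.

\section{Minimax error for the synthetic data-generating process}
\label{sec:dgp}

We now take the DGP of \citet{holstege}, which follows \citet{sagawa}. The label $y\in\{-1,1\}$ is uniform. The spurious attribute is $a=ty$, where $t\in\{-1,1\}$ is independent of $y$ with mean $\rho\in(0,1)$. The core feature is $\N(y,\sigma_y^2)$, the spurious feature is a multiple of $\N(a,\sigma_a^2)$, and the other coordinates are Gaussian noise. The learner sees an unknown invertible linear image of these coordinates. All scales can be absorbed into that map, so we may take
\[
s=(\alpha y+\xi_1,\ \beta a+\xi_2),\qquad \alpha=1/\sigma_y,\quad\beta=1/\sigma_a,
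\]
with $\xi_1,\xi_2$ independent standard normal. Every $y_i$ is observed, and each $a_i$ is observed independently with probability $\eta\in[0,1]$.

The worst-group error is the largest error over the four groups $(y,a)$. Let $R^*$ be the infimum of the $R$ for which some learner has worst-group error at most $R$ with probability tending to one, uniformly over invertible $A$. The learner may know $(\alpha,\beta,\rho,\eta)$.

Let $I(x)$ be the mutual information, in nats, between $t$ and $\sqrt x\,t+\xi$ for a standard normal $\xi$. Put
\[
\zeta=1+\beta^2(1-\rho^2),\qquad D=\alpha^2\zeta+\psi(1+\beta^2),\qquad M=\frac D{\alpha^2+\psi},\qquad \tau_0=\frac{(1-\psi)\alpha^2\beta\rho}{D},
\]
and for $\kappa\in[0,1)$ define
\begin{align}
G(\kappa)&=\frac{1-\psi}2\log\Bigl(1-\kappa+\frac{\kappa M}{1-\psi}\Bigr)+\frac\psi2\log(1-\kappa)-(1-\eta)\,I(\beta^2\kappa),\\
H(\kappa)&=\frac{(1-\psi)\alpha^4\zeta}{D}+\min_{|\tau|\le\beta}\bigl\{\tau^2-(1-\kappa)(\tau-\tau_0)^2\bigr\}.\label{eq:H}
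\end{align}

\begin{theorem}[Exact minimax worst-group error]
\label{thm:exact}
Fix $\beta,\rho,\psi,\eta$. For all but countably many $\alpha>0$, the function $G$ has a unique maximizer $\kappa^*$. Whenever it does,
\[
R^*=\Phi\bigl(-\sqrt{H(\kappa^*)}\bigr),
\]
where $\Phi$ is the standard normal distribution function. A whitened learner attains this value. The value is unchanged if the eigenvalues of $\E[xx^\top]$ are known to lie in $[1-\psi-\delta,1]$.
\end{theorem}

The proof is in Appendices~\ref{app:hidden} and~\ref{app:exact}. The number $\kappa^*$ is the largest squared cosine, in latent coordinates, that a whitened probe can have with the spurious axis. It measures how well the spurious direction can be located, and group labels enter only through it. The function $H$ converts this into a worst-group margin.

\section{The value of group labels}
\label{sec:labels}

Define
\[
R_{\rm full}:=\Phi\Biggl(-\alpha^2\sqrt{\frac{1-\psi}{\alpha^2+\psi/(1-\rho^2)}}\Biggr).
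\]

\begin{proposition}[Special cases]
\label{prop:cases}
\leavevmode
\begin{enumerate}
\item[(a)] If $\eta=1$ and $\beta\ge\alpha$, then $R^*=R_{\rm full}$. This is attained by least squares on the whitened data with target $y-\rho a/(1+\alpha^2(1-\rho^2))$.
\item[(b)] For every $\eta\in[0,1]$, we have $R^*\to R_{\rm full}$ as $\beta\to\infty$.
\item[(c)] Least squares with target $y$ has limiting worst-group error above $1/2$ when $\alpha^2\zeta<\beta^2\rho$.
\item[(d)] If instead $d\ge n$, no learner guarantees a worst-group error $R<1/2$ uniformly over $A$.
\end{enumerate}
\end{proposition}

For example, take $\sigma_y=0.5$, a minority fraction of $5\%$ (so $\rho=0.9$), and $\psi=0.4$. Then $R_{\rm full}\approx10.5\%$. For $\beta\ge6$, least squares on $y$ is worse than chance on the minority groups. Yet as $\beta$ grows, the best whitened learner approaches $10.5\%$ without any group label. The information needed for robustness survives whitening, and the failure lies in the probe fitted afterwards.

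Part (d) is consistent with the positive result of \citet{holstege} for $d>n$, which concerns a particular representation with vanishing noise variance per coordinate. It shows that some assumption on the representation is necessary in that regime.

\section{Discussion and Conclusion}
\label{sec:conclusion}

When nothing is known about which features have large variance, empirical whitening is an optimal geometry for linear probes in the model \eqref{eq:model}. This holds for every signal distribution, form of supervision and shift of the signal. Gains over the best whitened learner must come from assumptions about the particular representation.

The results have limits. They are asymptotic and concern guarantees that hold with probability tending to one. They require a signal of fixed dimension, independent Gaussian noise whose law does not shift, and a matrix $A$ that does not depend on the sample. Theorem~\ref{thm:main} does not say that placing whitening in front of an unchanged algorithm always helps, since $\Lr^\natural$ includes the steps of Section~\ref{sec:construction}. Finally, for $\eta<1$ our learner attaining Theorem~\ref{thm:exact} takes exponential time. We do not know the best error attainable in polynomial time, but by Theorem~\ref{thm:main} it suffices to look for it among whitened learners.

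\subsection*{AI use statement}
This paper, including its proofs, was written by an AI system.

\subsection*{Reproducibility statement}
There are no experiments. Apart from standard facts about Gaussian matrices and channels, the only external result used is Theorem~\ref{thm:glm}, and the proof of Theorem~\ref{thm:main} does not need it.

\appendix
\section{Proofs}
\label{app:proofs}

We write ``whp'' for ``with probability tending to one'' and use three standard facts.
\begin{itemize}
\item[(F1)] A tall standard Gaussian matrix $Y$ factors as $\Theta W^{1/2}$, where $W=Y^\top Y$ is Wishart and $\Theta$ is an independent uniformly random orthonormal frame.
\item[(F2)] If $T\sim\W_p(\nu)$, the compression of $T^{-1}$ to a fixed $m$-dimensional subspace is the inverse of a $\W_m(\nu-p+m)$ matrix \citep[Theorem 3.2.11]{muirhead}.
\item[(F3)] If $T\sim\W_p(\nu)$, then $\lambda_{\min}(T)^{1/2}\ge\sqrt\nu-\sqrt p-x$ with probability at least $1-e^{-x^2/2}$ \citep[Theorem II.13]{davidson}.
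\end{itemize}
Laws $P_n'$ are \emph{contiguous} to laws $P_n$ if events that hold whp under $P_n$ also hold whp under $P_n'$. This relation is transitive, and it is preserved when the same randomized map is applied to both sides.

\begin{lemma}
\label{lem:contig}
Suppose that a variable $Z$ has the same law under $P_n$ and $P_n'$, and that $\mathrm{KL}(P_n'(\cdot|Z)\,\|\,P_n(\cdot|Z))=O_P(1)$. Then $P_n'$ is contiguous to $P_n$.
\end{lemma}
\begin{proof}
By data processing, $P_n'(\mathcal E|Z)\log(1/P_n(\mathcal E|Z))\le\mathrm{KL}+\log2$ for any event $\mathcal E$. If $P_n(\mathcal E_n)\to0$, then $P_n(\mathcal E_n|Z)\pto0$, and hence $P_n'(\mathcal E_n|Z)\pto0$. Now take expectations.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
\label{app:main}

There are three steps. We first show that a particular representation is exactly a recoloring of the whitened data. We then compute the profile of $\Lr^\natural$, and finally compare it with the profile of $\Lr$.

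The first two steps are conditional on $(S,\omega)$ and use only that $S$ has rank $k$. Let $p=d-k$ and $\tilde S=S(S^\top S)^{-1/2}$, and complete $\tilde S$ to an orthogonal matrix $(\tilde S\ \ S_\perp)$. Put $E_1=\tilde S^\top E$ and write $S_\perp^\top E=\Theta W^{1/2}$ as in (F1). Then $E_1$, $\Theta$ and $W\sim\W_p(n-k)$ are independent, and $(\tilde S\ \ S_\perp\Theta)$ is an orthonormal basis of $V$. The matrix $U:=Q^\top\tilde S$ has orthonormal columns.

\paragraph{Step 1: recoloring.}
Let $C\sim\W_k(n-d)$ and a uniformly random orthogonal $O\in\R^{d\times d}$ be independent of each other and of everything else. Define
\begin{align}
X^\circ=(\tilde SC^{1/2}\ \ E)\,O,\qquad\Gamma^\circ=Q^\top X^\circ. \label{eq:Xcirc}
\end{align}

\begin{lemma}
\label{lem:recolor}
We have $X^\circ=Q\Gamma^\circ$. The matrix $\Gamma^\circ$ is independent of $(S,\omega,Q)$ and has the law \eqref{eq:gamma} with $n-k$ degrees of freedom in place of $n$. Moreover,
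\begin{align}
U^\top(\Gamma^\circ)^{-\top}=C^{-1/2}(I_k\ \ 0)\,O. \label{eq:identity}
\end{align}
If $\Gamma$ is drawn independently from \eqref{eq:gamma}, the law of $(S,\omega,Q,\Gamma)$ is contiguous to that of $(S,\omega,Q,\Gamma^\circ)$.
\end{lemma}
\begin{proof}
The first claim holds because $\operatorname{col}(X^\circ)=V$. Write $C=E_0E_0^\top$ with $E_0\in\R^{k\times(n-d)}$ standard Gaussian. Take an independent uniformly random orthogonal matrix of size $n-k$, with first $p$ rows $O_1$ and remaining $n-d$ rows $O_2$. Let
\[
Y=EO_1+\tilde SE_0O_2,\qquad\text{so that}\qquad YY^\top=EE^\top+\tilde SC\tilde S^\top=X^\circ X^{\circ\top}.
\]
The block $\tilde S^\top Y=(E_1\ \ E_0)\binom{O_1}{O_2}$ is standard Gaussian and independent of $(\Theta,W,O_1,O_2)$. The other block is $S_\perp^\top Y=\Theta W^{1/2}O_1$, and by (F1) the matrix $W^{1/2}O_1$ is standard Gaussian and independent of $\Theta$. Hence $Y=(\tilde S\ \ S_\perp\Theta)Y_0$, where $Y_0\in\R^{d\times(n-k)}$ is standard Gaussian and independent of $\Theta$.

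Given $V$, the columns of $Y$ are therefore $n-k$ independent standard Gaussian vectors of $V$. Since $Q$ is independent of $Y$ given $V$, the matrix $\Gamma^\circ\Gamma^{\circ\top}=Q^\top YY^\top Q$ has law $\W_d(n-k)$ given $Q$. The factor $O$ makes the orthogonal polar factor of $\Gamma^\circ$ uniform and independent of $(Q,\Gamma^\circ\Gamma^{\circ\top})$. This gives the law of $\Gamma^\circ$.

From $\Gamma^\circ O^\top=(UC^{1/2}\ \ Q^\top E)$ we get $(\Gamma^\circ)^{-1}U=O^\top(I_k\ \ 0)^\top C^{-1/2}$, which is \eqref{eq:identity}.

Finally, the Bartlett decomposition gives
\[
\mathrm{KL}\bigl(\W_d(n)\,\|\,\W_d(n-k)\bigr)=\sum_{j=0}^{d-1}\mathrm{KL}(\chi^2_{n-j}\,\|\,\chi^2_{n-k-j}).
\]
Each term is $O(k^2/n)$, because the second derivative of the log-gamma function at $x\ge1$ is $O(1/x)$. The sum is bounded, so Lemma~\ref{lem:contig} applies.
\end{proof}

\paragraph{Step 2: the profile of $\Lr^\natural$.}
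The latent coefficients of a whitened probe can be read from its training scores.

\begin{lemma}
\label{lem:scores}
Let $f\in\R^{n\times r}$ have columns in $V$, be independent of $E$ given $(S,\omega,V)$, and satisfy $\|f\|=O_P(\sqrt n)$. Write $f=Sb+Ee$. Then
\[
(S^\top S)^{1/2}b=\tilde S^\top f+O_P(1),\qquad e^\top e=\frac{f^\top(I-\tilde S\tilde S^\top)f}{n-d}+\op.
\]
\end{lemma}
\begin{proof}
By polarization it suffices to treat $r=1$. The space $V$ is a function of $\Theta$, so $(E_1,W)$ is independent of $(\Theta,f)$. We have $e=W^{-1/2}\Theta^\top S_\perp^\top f$ and $\|\Theta^\top S_\perp^\top f\|=\|S_\perp^\top f\|$. By (F2), given $(\Theta,f)$, the variable $\|e\|^2$ is distributed as $\|S_\perp^\top f\|^2/\chi^2_{n-d+1}$. Also $(S^\top S)^{1/2}b=\tilde S^\top f-E_1e$, and $E_1e\sim\N(0,\|e\|^2I_k)$ given $e$.
\end{proof}

\begin{lemma}
\label{lem:v}
The matrix $v$ in \eqref{eq:v} satisfies $U^\top v=U^\top g_J+\op$ and $v^\top v=w_J^\top w_J+\op$.
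\end{lemma}
\begin{proof}
By (F3), $\|g_J\|=O_P(1)$. The projectors $\Pi_{j+1}-\Pi_j$ are mutually orthogonal, so $\sum_j\|(\Pi_{j+1}-\Pi_j)U\|_F^2\le k$. Since $J$ is uniform and independent, $\E\|(\Pi_{J+1}-\Pi_J)U\|_F^2\le k/J_n$. Hence
\[
U^\top(g_J-\Pi_Jg_J)=U^\top(\Pi_{J+1}-\Pi_J)g_J=\op.
\]
The matrix $T_J=\Gamma_J\Gamma_J^\top$ is independent of $\Pi_J$, whose rank is at most $rJ_n=o(n)$. By (F2) and (F3), $(n-d)\|\Pi_JT_J^{-1}\Pi_J\|\le1+\op$ in operator norm. Since $\|\Gamma_J^{-1}\Pi_J\Gamma_J^{-\top}\|=\|\Pi_JT_J^{-1}\Pi_J\|$, this gives
\[
g_J^\top\Pi_Jg_J\preceq(1+\op)\,w_J^\top w_J .
\]
Taking the positive part in \eqref{eq:v} therefore changes the matrix by $\op$. Finally, $\Xi^\top U$ and $\Xi^\top\Pi_Jg_J$ are $\op$, because $\Xi$ is an independent uniform frame. Both claims follow.
\end{proof}

\paragraph{Step 3: comparing the profiles.}
Consider one run of $\Lr$ on $(Q\Gamma,\omega)$, with unit-norm output $(w,w_0)$ and $g=\sqrt{n-d}\,\Gamma^{-\top}w$. Let $\hat\pi(\Gamma)$ be the triple
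\[
\Bigl(\sqrt{1-\psi}\,U^\top g,\ \ (w^\top w-g^\top UU^\top g)_+^{1/2},\ \ w_0\Bigr)
\]
rescaled to unit norm. Before rescaling, its squared norm is $O_P(1)$ and at least $1-\psi$. Errors of order $\op$ therefore survive the square root and the rescaling as $\op$.

The moment assumption gives $\Sigma_S:=S^\top S/n=I_k+O_P(n^{-1/2})$. Apply Lemma~\ref{lem:scores} to $f=\sqrt{n-d}\,Qv$. It gives $b=\sqrt{1-\psi}\,U^\top v+\op$ and $e^\top e=v^\top v-v^\top UU^\top v+\op$. By Lemma~\ref{lem:v},
\begin{align}
\pi_{\Lr^\natural}=\hat\pi(\Gamma_J)+\op. \label{eq:natural}
\end{align}

Next define
\[
A^\circ=\operatorname{diag}\bigl((S^\top S)^{-1/2}C^{1/2},\,I_p\bigr)O,\qquad A^*=\operatorname{diag}\bigl(n^{-1/2}C^{1/2},\,I_p\bigr)O,
\]
so that $X^\circ=(S\ \ E)A^\circ$. The matrix $A^*$ is independent of $(S,\omega,E)$. It lies in $\mathcal A_\delta$ whp, since $C/n\pto(1-\psi)I_k$. By hypothesis, $\operatorname{dist}(\pi_\Lr,\mathcal G)\pto0$ when $A=A^*$.

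Given $(S,\omega,E)$, both $A^\circ$ and $A^*$ are distributed as $\operatorname{diag}(C_1^{1/2},I_p)O$, where $C_1$ is Wishart with $n-d$ degrees of freedom. Its scale is $(S^\top S)^{-1}$ for $A^\circ$ and $I_k/n$ for $A^*$. The conditional divergence of the first law from the second is
\[
\frac{n-d}2\bigl(\operatorname{tr}\Sigma_S^{-1}-k+\log\det\Sigma_S\bigr)=O_P\bigl(n\|\Sigma_S-I_k\|^2\bigr)=O_P(1).
\]
By Lemma~\ref{lem:contig}, $\operatorname{dist}(\pi_\Lr,\mathcal G)\pto0$ also when $A=A^\circ$.

In that case $\Lr$ runs on $X^\circ=Q\Gamma^\circ$. Split $Ow$ into its first $k$ rows $w'$ and the remaining rows $w''$. Then
\[
b=(S^\top S)^{-1/2}C^{1/2}w'=\sqrt{1-\psi}\,w'+\op,\qquad e^\top e=w''^\top w''=w^\top w-w'^\top w'.
\]
By \eqref{eq:identity}, $U^\top g=\sqrt{n-d}\,C^{-1/2}w'=w'+\op$. Thus $\pi_\Lr=\hat\pi(\Gamma^\circ)+\op$, and so $\operatorname{dist}(\hat\pi(\Gamma^\circ),\mathcal G)\pto0$. The last claim of Lemma~\ref{lem:recolor} transfers this to $\hat\pi(\Gamma_J)$, and \eqref{eq:natural} transfers it to $\pi_{\Lr^\natural}$. The law of $\pi_{\Lr^\natural}$ does not depend on $A$, so the convergence is uniform. \qed

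\subsection{Estimating a hidden direction}
\label{app:hidden}

This subsection solves an auxiliary problem. Put
\[
\lambda=\sqrt{\psi/(\alpha^2+\psi)},\qquad c_0=\sqrt{(1-\psi)/M},\qquad\Delta=1-c_0^2,
\]
and note that $M=\zeta+\lambda^2\beta^2\rho^2\ge1$. Let $h=c_0(\beta t-(1-\lambda)\beta\rho+\xi)$ with $\xi$ standard normal. Then $\E h>0$ and $\E h^2=1-\psi$. Independently, let $\omega=t$ with probability $\eta$ and $\omega=*$ otherwise.

In the \emph{hidden direction model}, $B$ is uniform on the unit sphere of $\R^d$. Given $B$, we observe $n$ independent copies of $(x,\omega)$, where $x=hB+\N(0,I_d-BB^\top)$.

Write the joint density of $(h,\omega)$ as $\ell_\omega(h)\varphi(h)$, where $\varphi$ is the standard normal density and values of $\omega$ with probability zero are dropped. Let $\ell=\sum_\omega\ell_\omega$. These functions are bounded, because $c_0<1$. For a function $f$, write $f^{(q)}(u)=\E f(\sqrt q\,u+\sqrt{1-q}\,\xi)$, and define
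\[
F(q)=\sum_\omega\E\bigl[\ell^{(q)}_\omega(\xi)\log\ell^{(q)}_\omega(\xi)\bigr]+\frac\psi2\bigl(q+\log(1-q)\bigr),\qquad q\in[0,1).
\]

\begin{lemma}
\label{lem:FG}
We have $F(q)=G(\kappa)+\mathrm{const}$ under the increasing bijection $\kappa=(1-\Delta)q/(1-\Delta q)$ of $[0,1)$.
\end{lemma}
\begin{proof}
The function $\ell_\omega^{(q)}\varphi$ is the joint density of $(Y,\omega)$, where $Y=\sqrt q\,h+\sqrt{1-q}\,\xi'$ with $\xi'$ an independent standard normal. Up to a constant, the sum in $F$ is therefore $\frac12\E Y^2$ minus the conditional entropy of $Y$ given $\omega$. We have $\E Y^2=1-q\psi$. Given $t$, the variable $Y$ is Gaussian with variance $1-\Delta q$, and the signal-to-noise ratio for $t$ is $\beta^2\kappa$. So the conditional entropy is $\frac12\log(2\pi e(1-\Delta q))+(1-\eta)I(\beta^2\kappa)$, and
\[
F(q)=\mathrm{const}-\tfrac12\log(1-\Delta q)+\tfrac\psi2\log(1-q)-(1-\eta)I(\beta^2\kappa).
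\]
Now substitute $1-q=(1-\kappa)(1-\Delta q)$ and $(1-\Delta q)^{-1}=1-\kappa+\kappa M/(1-\psi)$.
\end{proof}

We use the following special case of the overlap theorem of \citet{barbier}, for a Gaussian prior and a discrete channel. The inner infimum in their potential has been evaluated.

\begin{theorem}[\citealp{barbier}, Proposition 1 and Theorem 2]
\label{thm:glm}
Let $\bar B\sim\N(0,I_d/d)$, and let $x_1,\dots,x_N$ be independent $\N(0,I_d)$ vectors with $N/d\to\Lambda\in(0,\infty)$. Draw labels independently, from a finite alphabet, with probabilities $p_z(\ip{\bar B}{x_i})$, where the $p_z$ are continuous and not all constant. For almost every $\Lambda$, the function
\[
F_\Lambda(q)=\Lambda\sum_z\E\bigl[p_z^{(q)}(\xi)\log p_z^{(q)}(\xi)\bigr]+\tfrac12\bigl(q+\log(1-q)\bigr)
\]
has a unique maximizer $q_\Lambda$. For such $\Lambda$, a posterior sample $\bar B'$ satisfies $|\ip{\bar B}{\bar B'}|\pto q_\Lambda$.
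\end{theorem}

\begin{lemma}
\label{lem:hidden}
Suppose $F$ has a unique maximizer $q^*$. In the hidden direction model, every unit-norm estimator $w$ satisfies $|\ip wB|\le\sqrt{q^*}+\op$, and some unit-norm estimator satisfies $\ip wB\pto\sqrt{q^*}$.
\end{lemma}
\begin{proof}
We view the observations as the rare nonzero labels of a generalized linear model. For small $\varepsilon>0$, use the channel $p_\omega=\varepsilon\ell_\omega$ with one extra symbol $0$, for which $p_0=1-\varepsilon\ell\ge\frac12$. We will take $N=\lfloor\Lambda d\rfloor$, with $\Lambda=\Lambda(\varepsilon)$ allowed by Theorem~\ref{thm:glm} and $\Lambda\psi\varepsilon\to1$ as $\varepsilon\to0$. Since $\E\ell^{(q)}(\xi)=1$ and $(1-x)\log(1-x)=-x+O(x^2)$, the difference $\psi F_\Lambda-F$ is a constant plus a term that tends to zero uniformly in $q$. Hence $q_\Lambda\to q^*$.

\emph{Two consequences of Theorem~\ref{thm:glm}.} Fix $\varepsilon$ and write $q=q_\Lambda$. Let $B=\bar B/\|\bar B\|$, and let $B^1,\dots,B^l$ be normalized independent posterior samples. Each pair among $B,B^1,\dots,B^l$ has the same law, so all absolute overlaps tend to $q$. For all signs $\sigma_j$, it follows that
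\begin{align}
\Bigl\|\sum_j\sigma_jB^j\Bigr\|^2\le l+l^2q+\op. \label{eq:replicas}
\end{align}
\begin{itemize}
\item[(i)] Every unit-norm estimator has $|\ip wB|\le\sqrt q+\op$. Otherwise, for some $\gamma>0$, the event $|\ip wB|\ge\sqrt q+\gamma$ has probability at least $\gamma$ along a subsequence. By Jensen's inequality it holds for all of $B^1,\dots,B^l$ with probability at least $\gamma^l$. Some signed sum then has norm at least $l(\sqrt q+\gamma)$, which contradicts \eqref{eq:replicas} for large $l$.
\item[(ii)] One can compute a list of boundedly many unit vectors that whp contains some $w$ with $\ip wB\ge\sqrt q-\varepsilon$. Indeed, list all $2^l$ normalized signed sums. The one with $\sigma_j=\operatorname{sign}\ip B{B^j}$ has overlap at least $q/\sqrt{q+1/l}-\op$.
\end{itemize}
Both statements remain true when the labels are generated from $B$ in place of $\bar B$. To see this, note that each $\log p_z$ has polynomially bounded first and second derivatives. The function $\sigma\mapsto\E\,\mathrm{KL}(p(\xi)\,\|\,p(\sigma\xi))$ is thus twice continuously differentiable, and it has minimum zero at $\sigma=1$. Since $\|\bar B\|=1+O_P(n^{-1/2})$, Lemma~\ref{lem:contig} applies with $Z=\|\bar B\|$.

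From now on the labels are generated from $B$. Each label is nonzero with probability $\varepsilon$, independently of $B$. The samples with nonzero labels follow exactly the hidden direction model. Those with label zero have density $(1-\varepsilon\ell(\ip Bx))/(1-\varepsilon)$ relative to $\N(0,I_d)$.

\emph{Upper bound.} Choose $\Lambda\psi\varepsilon\in(1,1+\varepsilon)$. There are whp at least $n$ nonzero labels, so (i) applies to any estimator for the hidden direction model. Let $\varepsilon\to0$.

\emph{Attainment.} Choose $\Lambda\psi\varepsilon\in(1-3\sqrt\varepsilon,1-2\sqrt\varepsilon)$, and set aside $\lceil\sqrt\varepsilon\,n\rceil$ observations for validation. Simulate which of the $N$ labels are nonzero, and fill those positions with the remaining observations, of which there are whp enough. Call this partial dataset $\mathcal D$. Fill the zero positions with artificial $\N(0,I_d)$ vectors and compute the list in (ii).

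Given $(B,\mathcal D)$, the likelihood ratio of genuine zero-label samples to artificial ones has second moment at most $(1+K\varepsilon^2)^N\le e^{K\varepsilon n}$, where $K>0$ does not depend on $\varepsilon$. With genuine samples, the conditional probability that the list succeeds is whp at least $\frac12$. By Cauchy--Schwarz, with artificial samples it is then at least $\frac14e^{-K\varepsilon n}$. Repeat the artificial filling $\lceil e^{2K\varepsilon n}\rceil$ times and merge the lists. For large $n$ the merged list has at most $e^{3K\varepsilon n}$ entries, and whp one of them has overlap at least $\sqrt{q_\Lambda}-\varepsilon$.

The validation mean is $\bar x=\bar hB+\bar\xi$, where $\bar h\pto\E h>0$. Given $B$ and the list, $\bar\xi$ is centered Gaussian with covariance at most $I_d/(\sqrt\varepsilon\,n)$. By a union bound, whp $|\ip w{\bar\xi}|\le\sqrt{8K}\,\varepsilon^{1/4}$ for all $w$ in the list. The entry that maximizes $\ip w{\bar x}$ therefore has overlap at least $\sqrt{q_\Lambda}-O(\varepsilon^{1/4})$ whp. Let $\varepsilon\to0$ sufficiently slowly with $n$, and combine with the upper bound.
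\end{proof}

\subsection{Proof of Theorem~\ref{thm:exact}}
\label{app:exact}

We start with uniqueness. The parameter $\alpha$ enters $G$ only through $M$, which is strictly decreasing in $\alpha$. The derivative $\partial G/\partial M$ is strictly increasing in $\kappa$. Hence, for $M<M'$, every maximizer at $M$ is at most every maximizer at $M'$. The intervals between the smallest and largest maximizer thus have disjoint interiors, and only countably many are nondegenerate. Assume now that $\kappa^*$ is unique, and let $q^*$ correspond to it under Lemma~\ref{lem:FG}.

By Corollary~\ref{cor:minimax}, applied to the four groups after normalizing $s$, it suffices to find the optimum over whitened learners. This also proves the last sentence of the theorem. Let $\theta$ be the vector of latent coefficients of a probe, with core and spurious entries $\theta_c$ and $\theta_s$. Its worst-group error is
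\[
\Phi\Bigl(-\frac{\alpha\theta_c-\beta|\theta_s|-|w_0|}{\|\theta\|}\Bigr).
\]
So we take $w_0=0$ and determine the attainable limits of $(\theta_c,\theta_s)/\|\theta\|$. We reduce to a single signal column, find the best correlation with that column, and show that the attainable set is an ellipse.

\paragraph{Step 1: a single signal column.}
Multiply row $i$ by $y_i$. The labels are then independent of everything else, and the remaining annotation is $\omega_i\in\{t_i,*\}$. The spurious column becomes $\mathbf s=\beta\mathbf t+\N(0,I_n)$, where $\mathbf t=(t_i)_{i\le n}$. The other columns form a matrix $Y\in\R^{n\times(d-1)}$ with i.i.d.\ $\N(\mu,I)$ rows, where $\|\mu\|=\alpha$. A whitened learner uses only $\omega$ and the column space to choose a score vector $f=\theta_s\mathbf s+Ye$. Then $\theta_c=\ip e\mu/\|\mu\|$ and $\|\theta\|^2=\theta_s^2+\|e\|^2$.

The law of $(\theta_c,\theta_s,\|\theta\|)$ depends on $\mu$ only through $\|\mu\|$. We may therefore prove all whp statements under the prior $\mu\sim\N(0,\alpha^2I/(d-1))$. Indeed, changing the norm from $\alpha$ to $\|\mu\|$ costs a divergence of $n(\|\mu\|-\alpha)^2/2=O_P(1)$, so Lemma~\ref{lem:contig} applies.

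Under this prior the columns of $Y$ are i.i.d.\ $\N(0,I_n+\alpha^2\one\one^\top/(d-1))$. Let
\[
\lambda_n=\Bigl(1+\frac{n\alpha^2}{d-1}\Bigr)^{-1/2}=\lambda+O(1/n),\qquad L=I_n-(1-\lambda_n)\frac{\one\one^\top}n .
\]
For the rest of this proof, put $S=L\mathbf s$, $E=LY$ and $V=\operatorname{col}(S\ \ E)$. Then $E$ is standard Gaussian and independent of $(S,\omega)$, so Lemmas~\ref{lem:recolor}--\ref{lem:v} apply with $k=1$. We have
\[
\|S\|^2/n\pto M,\qquad \ip{\tilde S}\one/\sqrt n\pto m:=\lambda\beta\rho/\sqrt M .
\]
The matrix $L$ is known and invertible. After rescaling, the learner thus chooses a unit vector $\hat f=Lf/\sqrt n\in V$ from $(V,\omega)$. Set $c=\ip{\hat f}{\tilde S}$ and $u=\ip{\hat f}\one/\sqrt n$. Up to $\op$ terms,
\begin{align}
\theta_s=\frac c{\sqrt M},\qquad\|e\|^2=\frac{1-c^2}{1-\psi},\qquad\|\theta\|^2=\frac{1-\Delta c^2}{1-\psi},\qquad\theta_c=\frac{\lambda\alpha}\psi(u-mc). \label{eq:theta}
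\end{align}
The first three follow from Lemma~\ref{lem:scores}, since $Lf=\theta_sS+Ee$. For the last, condition on the data $(\mathbf s,Y,\omega)$ and on $f$. Then $\mu$ is Gaussian with mean $(1-\lambda_n^2)Y^\top\one/n$ and covariance $O(1/n)I$. Since $\one^\top E=\lambda_n\one^\top Y$,
\[
\ip e\mu=\frac{1-\lambda^2}\lambda\cdot\frac{\one^\top(Lf-\theta_sS)}n+\op=\frac{1-\lambda^2}\lambda(u-mc)+\op,
\]
and $1-\lambda^2=\lambda^2\alpha^2/\psi$.

\paragraph{Step 2: the best correlation.}
We claim that every learner has $|c|\le\sqrt{q^*}+\op$, and that some learner has $c\pto\sqrt{q^*}$.

Form $X^\circ=(\sqrt C\,\tilde S\ \ E)O$ as in \eqref{eq:Xcirc}, and let $B^\top$ be the first row of $O$. Let $\mathbf s_0=\mathbf s-(1-\lambda)\beta\rho\one$. If the column $\sqrt C\,\tilde S$ were replaced by $c_0\mathbf s_0$, then $(X^\circ,\omega,B)$ would follow the hidden direction model. We make this replacement in three stages.
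\begin{itemize}
\item Replace $S$ by $\mathbf s_0$. Given $(\mathbf t,\omega)$, both are Gaussian, and their laws differ only in the independent coordinate along $\one/\sqrt n$. There the variances are $\lambda_n^2$ and $1$. The means differ by $(1-\lambda)\beta\sqrt n\,|\bar t-\rho|+o(1)=O_P(1)$, where $\bar t$ is the average of the $t_i$.
\item Replace $C/\|\mathbf s_0\|^2$ by $C/(nM)$. Given $(\mathbf s_0,\omega)$, these are gamma variables of shape $(n-d)/2$ whose scales have ratio $1+O_P(n^{-1/2})$.
\item Replace $\sqrt{C/(nM)}\,\mathbf s_0$ by $c_0\mathbf s_0$. Given $(\mathbf t,\omega,C)$, these are two multiples of a Gaussian vector with identity covariance and mean of norm $O(\sqrt n)$. The multipliers have ratio $1+O_P(n^{-1/2})$.
\end{itemize}
Each conditional divergence is $O_P(1)$. By Lemma~\ref{lem:contig}, both conclusions of Lemma~\ref{lem:hidden} hold for $(X^\circ,\omega,B)$.

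Given a learner, let $w$ be the unit vector with $X^\circ w$ a positive multiple of $\hat f$. This is an estimator based on $(X^\circ,\omega)$, because $V=\operatorname{col}(X^\circ)$. The vector $Ow$ is a positive multiple of $(\theta_s\|S\|/\sqrt C,\ e)$. By \eqref{eq:theta}, $\ip wB=c+\op$, which proves the upper bound.

Conversely, apply the construction of Section~\ref{sec:construction} to the optimal estimator of Lemma~\ref{lem:hidden}. For a run with $\Gamma^\circ$, identity \eqref{eq:identity} gives $U^\top g=\sqrt{(n-d)/C}\,\ip wB\pto\sqrt{q^*}$. By Lemma~\ref{lem:recolor}, the same limit holds for $U^\top g_J$. By Lemma~\ref{lem:v}, the choice $\hat f=Qv/\|v\|$ has $c\pto\sqrt{q^*}$.

\paragraph{Step 3: the attainable ellipse.}
Let $f_1$ be the normalized projection of $\one$ onto $V$. The orthogonal complement of $\tilde S$ in $V$ is a uniformly random $(d-1)$-dimensional subspace of $\tilde S^\perp$. With $\nu^2=m^2+\psi(1-m^2)$, it follows that
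\[
\ip{f_1}\one/\sqrt n\pto\nu,\qquad\ip{f_1}{\tilde S}\pto m/\nu=:\sqrt{q_0}.
\]
Let $f'\in V$ be any unit vector orthogonal to $f_1$ and chosen from $(V,\omega)$. Apply Step 2 to $f_1\cos\phi+f'\sin\phi$ for $\phi$ in an arbitrarily fine finite grid. This gives $q_0+\ip{f'}{\tilde S}^2\le q^*+\op$. Also $f'\perp\one$. Hence for every learner there is a random unit vector $z\in\R^3$ such that
\begin{align}
c=\ip{\mathbf c}z+\op,\quad u=\ip{\mathbf u}z+\op,\qquad\mathbf c=(\sqrt{q_0},\sqrt{q^*-q_0},0),\quad\mathbf u=(\nu,0,0), \label{eq:z}
\end{align}
with $z_1=\ip{\hat f}{f_1}$.

Every fixed unit vector $z$ is attainable. If $q^*>q_0$, the optimal learner of Step 2 must have $z\pto\mathbf c/\sqrt{q^*}$ in \eqref{eq:z}. Its normalized component $f_2$ orthogonal to $f_1$ therefore satisfies $\ip{f_2}{\tilde S}\pto\sqrt{q^*-q_0}$. If $q^*=q_0$, let $f_2$ be a uniformly random unit vector of $V$ orthogonal to $f_1$. In both cases let $f_3$ be a uniformly random unit vector of $V$ orthogonal to $f_1$ and $f_2$, and take $\hat f=z_1f_1+z_2f_2+z_3f_3$.

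Put $\mathbf r=\mathbf u-m\mathbf c$ and $\Omega=(I_3-\Delta\mathbf c\mathbf c^\top)/(1-\psi)$. By \eqref{eq:theta} and \eqref{eq:z},
\[
\frac{(\theta_c,\theta_s)}{\|\theta\|}=\frac{\bigl(\lambda\alpha\ip{\mathbf r}z/\psi,\ \ip{\mathbf c}z/\sqrt M\bigr)}{\sqrt{z^\top\Omega z}}+\op.
\]
As $z$ ranges over the sphere, the main term fills a solid, possibly degenerate, ellipse $\mathcal E$. Its support function in the direction $(\alpha,\tau)$ is the $\Omega^{-1}$-norm of $\lambda\alpha^2\mathbf r/\psi+\tau\mathbf c/\sqrt M$.

To evaluate this norm, write $q=q^*$ and $\kappa=\kappa^*$. We have $\|\mathbf c\|^2=q$, $\ip{\mathbf r}{\mathbf c}=m(1-q)$ and $\|\mathbf r\|^2=\psi(1-m^2)-m^2(1-q)$. Also $\Omega^{-1}=(1-\psi)(I_3+\Delta\mathbf c\mathbf c^\top/(1-\Delta q))$ and $1-\kappa=(1-q)/(1-\Delta q)$. Therefore
\begin{gather*}
\mathbf c^\top\Omega^{-1}\mathbf c=M\kappa,\qquad\mathbf r^\top\Omega^{-1}\mathbf c=(1-\psi)m(1-\kappa),\\
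\mathbf r^\top\Omega^{-1}\mathbf r=(1-\psi)\psi(1-m^2)-(1-\psi)^2m^2(1-\kappa)/M .
\end{gather*}
Since $1-m^2=\zeta/M$ and $\lambda^2/(\psi M)=1/D$, the squared support function equals
\[
\frac{(1-\psi)\alpha^4\zeta}D-(1-\kappa)\tau_0^2+2(1-\kappa)\tau_0\tau+\kappa\tau^2=\frac{(1-\psi)\alpha^4\zeta}D+\tau^2-(1-\kappa)(\tau-\tau_0)^2 .
\]
By the minimax theorem for bilinear functions on compact convex sets,
\[
\max_{(x_1,x_2)\in\mathcal E}\bigl(\alpha x_1-\beta|x_2|\bigr)=\min_{|\tau|\le\beta}\ \max_{(x_1,x_2)\in\mathcal E}(\alpha x_1+\tau x_2)=\sqrt{H(\kappa^*)}.
\]
Every whitened learner lies within $\op$ of $\mathcal E$, and the maximizing point is attainable. \qed

\subsection{Proof of Proposition~\ref{prop:cases}}

Without the constraint $|\tau|\le\beta$, the minimum in \eqref{eq:H} is $-\tau_0^2(1-\kappa)/\kappa$, at $\tau=-\tau_0(1-\kappa)/\kappa$. We also need the limit of least squares with a target that is a function of $(y,a)$. Its score vector is the projection of the target onto $V$, and the complement of $\operatorname{col}(S)$ in $V$ is uniformly random. By Lemma~\ref{lem:scores}, $b$ converges to the population regression coefficient of the target on $s$, and $\|e\|^2$ converges to $\psi/(1-\psi)$ times the residual variance.

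(a) For $\eta=1$ the function $G$ is strictly concave, with maximizer $\kappa^*=(1-\psi)(M-1)/(M-1+\psi)$. Put $D_0=\alpha^2(1-\rho^2)+\psi$, so that $(\alpha^2+\psi)(M-1)=\beta^2D_0$. The unconstrained minimizer has $|\tau|=\psi\alpha^2\rho/(\beta D_0)\le\alpha^2/\beta\le\beta$. Hence
\[
H(\kappa^*)=\frac{(1-\psi)\alpha^4}D\Bigl(\zeta-\frac{\psi\rho^2}{D_0}\Bigr)=\frac{(1-\psi)\alpha^4(1-\rho^2)}{D_0},
\]
which gives $R_{\rm full}$. The stated target is a positive multiple of $\alpha y+(y-\rho a)/(\alpha(1-\rho^2))$. This variable has regression coefficient $(1,0)$ and residual variance $1+1/(\alpha^2(1-\rho^2))$. The squared margin $\alpha^2/(1+\|e\|^2)$ then converges to $H(\kappa^*)$.

(b) Since $0\le I\le\log2$, comparing $G(\kappa)$ with $G(1/2)$ shows that every maximizer satisfies $\kappa+1/M\ge8^{-1/(1-\psi)}$. As $\beta\to\infty$ we have $M\to\infty$, so all maximizers eventually exceed a fixed $\kappa_0>0$. For $Y=\sqrt x\,t+\xi$, we have $I''(x)=-\frac12\E[\operatorname{Var}(t|Y)^2]$ \citep{guo}. Thus $|I''(x)|\le\frac12\E(t-\operatorname{sign}Y)^2\le e^{-x/2}$. On $[\kappa_0,1)$ this gives $G''\le-\psi/2+\beta^4e^{-\beta^2\kappa_0/2}$, which is negative for large $\beta$. The maximizer is then unique, and Theorem~\ref{thm:exact} applies. The minimum in \eqref{eq:H} lies in $[-\tau_0^2/\kappa_0,0]$ and $\tau_0\to0$. Finally, $\zeta/D\to(1-\rho^2)/D_0$.

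(c) The regression coefficient of $y$ on $s$ is a positive multiple of $(\alpha\zeta,\beta\rho)$. The limiting worst-group margin therefore has the sign of $\alpha^2\zeta-\beta^2\rho$.

(d) A learner that uses at most $d$ samples can be run at any aspect ratio $\psi<1$ with $\eta=1$, by discarding samples and group labels. The proofs above apply along any subsequence of dimensions. Taking $\tau=0$ in \eqref{eq:H} gives $H\le(1-\psi)\alpha^2$. Any guaranteed error is thus at least $\Phi(-\alpha\sqrt{1-\psi})$. Let $\psi\uparrow1$. \qed

\begin{thebibliography}{99}
\bibitem[Aimoldin et al.(2026)]{aimoldin} A. Aimoldin, Y. Chen, A. Mussabayeva, and X. Liu. Detecting a shift is not enough: Exact minimax limits of linear representation repair. arXiv:2610.08069, 2026.
\bibitem[Barbier et al.(2019)]{barbier} J. Barbier, F. Krzakala, N. Macris, L. Miolane, and L. Zdeborov\'a. Optimal errors and phase transitions in high-dimensional generalized linear models. \emph{PNAS}, 116, 2019. arXiv:1708.03395.
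\bibitem[Behnia et al.(2022)]{behnia} T. Behnia, K. Wang, and C. Thrampoulidis. On how to avoid exacerbating spurious correlations when models are overparameterized. arXiv:2206.12739, 2022.
\bibitem[Damian et al.(2024)]{damian} A. Damian, L. Pillaud-Vivien, J. D. Lee, and J. Bruna. Computational-statistical gaps in Gaussian single-index models. \emph{COLT}, 2024.
\bibitem[Davidson and Szarek(2001)]{davidson} K. R. Davidson and S. J. Szarek. Local operator theory, random matrices and Banach spaces. In \emph{Handbook of the Geometry of Banach Spaces}, vol.~1, 2001.
\bibitem[Davis et al.(2021)]{davis} D. Davis, M. D\'iaz, and K. Wang. Clustering a mixture of Gaussians with unknown covariance. arXiv:2110.01602, 2021.
\bibitem[Eaton and George(2021)]{eaton} M. L. Eaton and E. I. George. Charles Stein and invariance: Beginning with the Hunt--Stein theorem. \emph{Annals of Statistics}, 49(4), 2021.
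\bibitem[Guo et al.(2011)]{guo} D. Guo, Y. Wu, S. Shamai, and S. Verd\'u. Estimation in Gaussian noise: Properties of the minimum mean-square error. \emph{IEEE Transactions on Information Theory}, 57, 2011.
\bibitem[Holstege et al.(2026)]{holstege} F. Holstege, B. Wouters, N. van Giersbergen, and C. Diks. Whitening improves robustness to spurious correlations in linear probes. arXiv:2609.39177, 2026.
\bibitem[Kiefer and Schwartz(1965)]{kiefer} J. Kiefer and R. Schwartz. Admissible Bayes character of $T^2$-, $R^2$-, and other fully invariant tests for classical multivariate normal problems. \emph{Annals of Mathematical Statistics}, 36:747--770, 1965.
\bibitem[Kini et al.(2021)]{kini} G. R. Kini, O. Paraskevas, S. Oymak, and C. Thrampoulidis. Label-imbalanced and group-sensitive classification under overparameterization. \emph{NeurIPS}, 2021.
\bibitem[Kirichenko et al.(2023)]{kirichenko} P. Kirichenko, P. Izmailov, and A. G. Wilson. Last layer re-training is sufficient for robustness to spurious correlations. \emph{ICLR}, 2023.
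\bibitem[Ledoit and Wolf(2020)]{ledoit} O. Ledoit and M. Wolf. Analytical nonlinear shrinkage of large-dimensional covariance matrices. \emph{Annals of Statistics}, 48, 2020.
\bibitem[Mao and Wein(2021)]{mao} C. Mao and A. S. Wein. Optimal spectral recovery of a planted vector in a subspace. arXiv:2105.15081, 2021.
\bibitem[Muirhead(1982)]{muirhead} R. J. Muirhead. \emph{Aspects of Multivariate Statistical Theory}. Wiley, 1982.
\bibitem[Pezeshki et al.(2021)]{pezeshki} M. Pezeshki, S.-O. Kaba, Y. Bengio, A. Courville, D. Precup, and G. Lajoie. Gradient starvation: A learning proclivity in neural networks. \emph{NeurIPS}, 2021.
\bibitem[Puli et al.(2023)]{puli} A. Puli, L. Zhang, Y. Wald, and R. Ranganath. Don't blame dataset shift! Shortcut learning due to gradients and cross entropy. \emph{NeurIPS}, 2023.
\bibitem[Reimann and Van den Broeck(1996)]{reimann} P. Reimann and C. Van den Broeck. Learning by examples from a nonuniform distribution. \emph{Physical Review E}, 53, 1996.
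\bibitem[Roeder et al.(2021)]{roeder} G. Roeder, L. Metz, and D. P. Kingma. On linear identifiability of learned representations. \emph{ICML}, 2021.
\bibitem[Sagawa et al.(2020)]{sagawa} S. Sagawa, A. Raghunathan, P. W. Koh, and P. Liang. An investigation of why overparameterization exacerbates spurious correlations. \emph{ICML}, 2020.
\bibitem[Wadia et al.(2021)]{wadia} N. Wadia, D. Duckworth, S. Schoenholz, E. Dyer, and J. Sohl-Dickstein. Whitening and second order optimization both make information in the dataset unusable during training, and can reduce or prevent generalization. \emph{ICML}, 2021.
\bibitem[Zhou et al.(2026)]{zhou} Y. Zhou, B. Li, H.-M. Hu, H. Wang, X. Zhang, and R. Zhang. Is spurious correlation removal always learnable? arXiv:2606.12930, 2026.
\end{thebibliography}

\end{document}
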